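# PSEUDOSPECTRA OF THE HUYGENS–FRESNEL OPERATOR AT LARGE FRESNEL NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential growth rate of the resolvent of the Huygens–Fresnel (Fox–Li) operator as the Fresnel number $F$ tends to infinity. On any compact annulus in $0<|z|<1$, the logarithm of the resolvent norm is at least $(c_0-o(1))F^{1/3}(\log 1/|z|)^{2/3}$, where $c_0=1.6221\ldots$ is an explicit algebraic number. The matching upper bound holds at every point of the annulus whose distance from the spectrum is at least a fixed negative power of $F$. Within such an annulus, the pseudospectrum at level $\exp(-sF^{1/3})$ is therefore asymptotically a disk of explicit radius together with small neighborhoods of the eigenvalues. The condition numbers of the simple eigenvalues in the annulus obey the same lower bound, and the same upper bound when they are polynomially separated.

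## 1. Introduction

Light travelling between the plane strip mirrors of a laser is described by a convolution operator of Fredholm type [4], the Huygens–Fresnel or Fox–Li operator
$$(\mathcal Fu)(s)=\sqrt{\frac{iF}{\pi}}\int_{-1}^1e^{-iF(s-t)^2}u(t)\,dt,\qquad u\in L^2[-1,1].$$
It is one of the founding examples of the theory of pseudospectra. With $R(z)=(z-\mathcal F)^{-1}$, the $\varepsilon$-pseudospectrum is $\Lambda_\varepsilon=\{z:\|R(z)\|>1/\varepsilon\}$, the norm being infinite on the spectrum $\Lambda$.

Landau [7] showed that for fixed $\varepsilon$, each point of the unit circle belongs to $\Lambda_\varepsilon$ when $F$ is large. Böttcher, Brunner, Iserles, and Nørsett [3] treat the singular values and survey work on the eigenvalues. Pseudospectra for particular $F$ were computed by Trefethen and Embree [14, §60] and, using spectral approximations of Fredholm convolution operators, by Liu, Deng, and Xu [10]. We know of no published law for the growth of $\|R(z)\|$ inside the unit disk. Finding this law is the aim of this paper.

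Fix an annulus $\mathcal A=\{r_0\le|z|\le r_1\}$ with $0<r_0<r_1<1$, and a number $L\ge1$. We prove that
$$\log\|R(z)\|=c_0F^{1/3}\Big(\log\frac1{|z|}\Big)^{2/3}+O\big(F^{\frac13-\frac1{200}}\big),\qquad c_0=\frac{3}{\sqrt[3]{2}}\sqrt{2\sqrt3-3},\tag{1.1}$$
for all $z\in\mathcal A$ with $\operatorname{dist}(z,\Lambda)\ge F^{-L}$. The lower bound in (1.1) holds throughout $\mathcal A$.

It is convenient to stretch the interval. Let $\ell=2\sqrt F$ and $I=[-\ell,\ell]$. Then $\mathcal F$ is unitarily equivalent to the operator on $L^2(I)$ with kernel $f(x-y)$, where
$$f(x)=\sqrt{i/(4\pi)}\,e^{-ix^2/4}.$$
We keep the name $\mathcal F$ for this operator. With the convention $\hat u(\xi)=\int e^{i\xi x}\,du(x)$, its symbol is $e^{i\xi^2}$, so $\|\mathcal F\|\le1$. For $z\in\mathcal A$ we write $z=e^{i\vartheta}$ with $\vartheta=\theta+i\gamma$ and $|\theta|\le\pi$, and we set
$$a=(\ell\gamma)^{1/3},\qquad m=\frac{a^2}{2\pi},\qquad X=\lfloor a^{1/30}\rfloor,\qquad \mathcal E=F^{\frac13-\frac1{180}}\log^2F.$$
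Thus $\ell\asymp a^3$ and $\mathcal E\asymp a^2X^{-1}\log^2a$. The main term of (1.1) equals $c_*a^2$, where $c_*=\frac32\sqrt{2\sqrt3-3}$. Throughout, $F$ is sufficiently large. Constants depend only on $\mathcal A$ and $L$ unless we say otherwise.

The paper is organized as follows. Section 2 reduces the resolvent to two entire functions satisfying an interpolation condition. Section 3 finds the exponential size of every such function. In Section 4 we prove (1.1), and in Section 5 we apply the results to pseudospectra and eigenvalue condition numbers. Section 6 concludes.

## 2. Reducing the resolvent to an interpolation problem

We first collect the known estimates that we need. For real $x$, let $\|x\|$ be the distance to the nearest integer.

**Lemma 2.1.**

1. *If $T$ is Hilbert–Schmidt and $z$ is at distance $d>0$ from its spectrum, then $\|(z-T)^{-1}\|\le d^{-1}\exp(C+C\|T\|_{HS}^2/d^2)$.*
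2. *Suppose $H\ge2$ and $\|h\alpha\|\ge1/K$ for the integers $1\le h\le H$. For any arc $J\subset\mathbb R/\mathbb Z$, the number of integers $0<|n|\le t$ with $n\alpha\in J$ is $2t|J|+O(t/H+K\log H)$.*
3. *Let $g$ be analytic with $|g|\le1$ in the unit disk, and let $|\xi|\le\frac14$. Then $|g|\ge|g(\xi)|^C$ on some circle centered at $0$ with radius in $[\frac14,\frac12]$.*
4. *Let $O'$ be a compact subset of a bounded domain $O$, and let $J\subset O'$ be a segment of length $\epsilon<\frac12$. If $g$ is analytic with $|g|\le1$ in $O$, then $\max_J|g|\ge(\max_{O'}|g|)^{C\log(1/\epsilon)}$.*

*The constants in 1–3 are absolute, and the one in 4 depends only on $O$ and $O'$.*

*Proof.* These are the Carleman-type bound in [2], the Erdős–Turán inequality [6], the minimum modulus estimate [9], and the two-constants theorem [12]. In the last, the harmonic measure of $J$ is at least $c/\log(1/\epsilon)$ on $O'$. ∎

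The function
$$\sigma(\xi)=1-e^{i(\xi^2-\vartheta)}$$
has simple zeros at the *nodes* $\pm k_j$, where $k_j=\sqrt{\vartheta+2\pi j}$, $j\in\mathbb Z$, is taken in the first quadrant. These are the wavenumbers in Vainshtein's waveguide treatment of the resonator [15].

Call $\xi$ *regular* if its distance from the nodes is at least $1/(a(1+|\xi|))$. There are arbitrarily large circles about $0$ consisting of regular points. At regular points,
$$\log|\sigma(\xi)|=\max(0,-\operatorname{Im}\xi^2)+O(\log a).\tag{2.1}$$
Let $\mathcal H$ be the half-plane $\pi/4\le\arg\xi\le5\pi/4$. Let $\Omega_0(\xi)$ equal $|\operatorname{Im}\xi^2|$ in the fourth quadrant and $0$ elsewhere.

A *mode* of parity $\pm$ at $z$ is a nonzero measure on $I$ of the form
$$u=\eta(\delta_\ell\pm\delta_{-\ell})+\phi(x)\,dx,\qquad \phi(-x)=\pm\phi(x),$$
such that the entire function $h=z^{-1}f*u$ equals $\phi$ on $I$. Its size is $N(u)=|\eta|+\|\phi\|_{L^2(I)}$. Modes with $\eta=0$ are the even and odd eigenfunctions. To a mode we attach the entire functions
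$$\Psi(\xi)=\eta e^{i\ell\xi}-\int_\ell^\infty h(x)e^{i\xi x}\,dx,\qquad V(\xi)=e^{-i\ell\xi}\Psi(\xi).$$
Here and below, integrals of $f$ or $h$ to $\pm\infty$ are taken in the direction $\pm e^{-i\pi/4}$, where these functions have Gaussian decay.

**Lemma 2.2.** *For a mode of parity $\pm$,*
$$\sigma(\xi)\hat u(\xi)=\Psi(\xi)\pm\Psi(-\xi).\tag{2.2}$$
*In particular,*
$$V(k)=\mp e^{-2i\ell k}V(-k)\quad\text{at every node }k.\tag{2.3}$$
*The function $Ve^{-\Omega_0}$ is bounded, with a bound depending on $F$ and $u$. Moreover,*
$$\log N(u)=\log\max_{[-a^{20},a^{20}]}|V|+O(\log a).\tag{2.4}$$

*Proof.* The integral of $he^{i\xi x}$ from $-\infty$ to $\infty$ is $z^{-1}e^{i\xi^2}\hat u$. Splitting it at $\pm\ell$ gives (2.2).

Put $J(\xi,y)=\int_0^\infty f(y+t)e^{i\xi t}dt$. Then
$$V(\xi)=\eta-z^{-1}\int J(\xi,\ell-x)\,du(x),\qquad J(\xi,y)+J(-\xi,-y)=e^{i\xi^2-i\xi y}.$$
Rotating the ray of integration within the fourth quadrant shows that $J=O(1/|\xi|)$ for $\pi/8\le\arg\xi\le11\pi/8$ and bounded real $y$. Hence, with constants depending on $F$ and $u$,
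$$V=\eta+O(1/|\xi|)\ \text{ on }\mathcal H,\qquad V=\eta-e^{i(\xi^2-\vartheta)}e^{-i\ell\xi}\hat u+O(1/|\xi|)\ \text{ on }-\mathcal H.\tag{2.5}$$
Both formulas hold in slightly wider sectors. For large $\xi\in-\mathcal H$ and $0\le y\le2\ell$ we have $|e^{i\xi^2-i\xi y}|\le e^{\Omega_0(\xi)}$. So $Ve^{-\Omega_0}$ is bounded.

For real arguments $J$ is a uniformly bounded Fresnel integral. Thus the maximum $M$ in (2.4) is at most $C\ell^{1/2}N(u)$. Conversely, $|\sigma|\ge e^\gamma-1$ on $\mathbb R$, so $|\hat u|\le CM$ on $[-a^{20},a^{20}]$. From $z\phi=f*u$ we get $|\phi|\le C\ell^{1/2}N(u)$ and $|\phi'|\le C\ell^{3/2}N(u)$ on $I$. Hence $|\hat\phi(\xi)|\le C\ell^{5/2}N(u)/|\xi|$ on $\mathbb R$.

Evaluating $\hat u$ at a point just below $a^{20}$ where $|e^{i\ell\xi}\pm e^{-i\ell\xi}|=2$ gives $|\eta|\le CM+Ca^{-12}N(u)$. Plancherel's theorem gives $\|\phi\|\le Ca^{10}(M+|\eta|)+Ca^{-2}N(u)$. Therefore $N(u)\le Ca^{10}M$. ∎

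For $z\notin\Lambda$ there is exactly one mode $u_\pm$ of each parity with $\eta=1$. It has
$$\phi_\pm=R(z)\,[f(\cdot-\ell)\pm f(\cdot+\ell)].$$
The associated functions $\Psi_\pm$ and $V_\pm$ are analytic in $\vartheta$ as well as in $\xi$.

The next lemma rests on the classical displacement identity for the inverse of a finite convolution operator [5]. The same integration by parts underlies the four-term recurrence in [10].

**Lemma 2.3.** *For $z\in\mathcal A\setminus\Lambda$,*
$$\log\|R(z)\|=\log N(u_+)+\log N(u_-)+O(\log a).$$

*Proof.* Write $zR(z)=1+K$. The kernel $K(\cdot,y)=R(z)f(\cdot-y)$ is symmetric and satisfies
$$zK(x,y)=f(x-y)+\int_If(x-s)K(s,y)\,ds.\tag{2.6}$$
Apply $\partial_x+\partial_y$, integrate by parts, and apply $R(z)$. Since $K(\cdot,\pm\ell)=\frac12(\phi_+\pm\phi_-)$, we obtain
$$(\partial_x+\partial_y)K=K(x,-\ell)K(-\ell,y)-K(x,\ell)K(\ell,y)=-\tfrac12\big[\phi_+(x)\phi_-(y)+\phi_-(x)\phi_+(y)\big].$$
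Integrating along diagonals from the boundary of $I^2$ gives $|K|\le a^CN(u_+)N(u_-)$, which proves the upper bound.

The right side of the last display has norm $\|\phi_+\|\|\phi_-\|/\sqrt2$ in $L^2(I^2)$. By (2.6) and $\|R(z)\|\ge\frac12$, the left side is bounded by $a^C\|R(z)\|$. So are $\|\phi_\pm\|$. This proves the lower bound. ∎

The second identity below is special to the Fresnel kernel.

**Theorem 2.4** (Wronskian and transport equation). *For $z\in\mathcal A\setminus\Lambda$,*
$$\Psi_+(\xi)\Psi_-(-\xi)+\Psi_+(-\xi)\Psi_-(\xi)=2\sigma(\xi),\tag{2.7}$$
*and there is a number $b(\vartheta)$ such that*
$$(\partial_\xi+2\xi\partial_\vartheta)\Psi_+=b(\vartheta)\,\Psi_-.\tag{2.8}$$

*Proof.* The left side of (2.7) vanishes at the nodes. By Lemma 2.2 and (2.1), its quotient by $\sigma$ is bounded on regular circles, and hence constant. By (2.5), the quotient tends to $2$ along $\arg\xi=\pi/4$.

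Let $\mathcal D=\partial_\xi+2\xi\partial_\vartheta$ and $\Phi=\mathcal D\Psi_+$. Since $\mathcal D\sigma=0$, equation (2.2) gives $\sigma\,\mathcal D\hat u_+=\Phi(\xi)-\Phi(-\xi)$. So $\Phi(k)=\Phi(-k)$ at the nodes.

The errors in (2.5) are locally uniform in $\vartheta$ and can be differentiated by Cauchy's estimates. Also, $\mathcal D\hat u_+=\hat u_+'+2\xi\,\widehat{\partial_\vartheta\phi_+}$ is the transform of a finite measure on $I$. Hence $e^{-i\ell\xi}\Phi e^{-\Omega_0}$ is bounded.

As before, both
$$\Phi(\xi)\Psi_+(-\xi)+\Phi(-\xi)\Psi_+(\xi)\quad\text{and}\quad\Phi(\xi)\Psi_-(-\xi)-\Phi(-\xi)\Psi_-(\xi)$$
are therefore constant multiples of $\sigma$. Call the first $2b\sigma$. The second is odd, so it is zero. Eliminating $\Phi(-\xi)$ and using (2.7) gives $\Phi=b\Psi_-$. ∎

## 3. Determining the size of a mode

We now show that $V$ has one explicit exponential envelope for all modes at $z$, up to normalization.

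### 3.1. A comparison function

We factor $\sigma(\xi)=G(\xi)G(-\xi)$, assigning one node of each pair to $G$. The assignment is governed by a constrained equilibrium measure, as in Lax–Levermore theory [8] and the pole-exchange technique for discrete orthogonal polynomials [1]. Here the measure is explicit. Put
$$\nu(t)=t-\frac{(t-m)_+^{3/2}}{t^{1/2}},\qquad U(\xi)=\int_0^\infty\log\left|\frac{\sqrt{2\pi t}+\xi}{\sqrt{2\pi t}-\xi}\right|d\nu(t),\qquad\Omega=\Omega_0+U.$$
Differentiation shows that $0<\nu'\le1$ and $\nu'(t)=O(m^2/t^2)$.

**Lemma 3.1.** *The function $U$ is odd, and for $\operatorname{Re}\xi\ge0$,*
$$2U(\xi)=\operatorname{Re}\frac{a^3-(a^2-\xi^2)^{3/2}}{\xi}-|\operatorname{Im}\xi^2|.\tag{3.1}$$
*It is Lipschitz with constant $O(a)$. Its maximum on $\mathbb R$ is $c_*a^2/2$, attained at $k_*=(3/4)^{1/4}a$.*

*Proof.* In the first quadrant the right side of (3.1) equals
$$\operatorname{Re}(a^3/\xi)-2\pi\operatorname{Im}\nu\big(\xi^2/2\pi\big),\tag{3.2}$$
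where $\nu$ is continued analytically from $t>m$. Both sides of (3.1) are continuous, invariant under conjugation, and harmonic off the real axis. Both vanish on the imaginary axis and at infinity. At $k>0$, both have upward normal derivative $-2k\,\nu'(k^2/2\pi)$. Their difference is thus harmonic in the right half-plane and vanishes. The Lipschitz bound follows from (3.1), (3.2), and scaling.

For $k\ge a$ we have $2U(k)=a^3/k$. For $k=a\sqrt x$ with $0<x<1$,
$$2U=a^2\,\frac{1-(1-x)^{3/2}}{\sqrt x}.$$
The derivative has the sign of $(1-x)(1+2x)^2-1=3x-4x^3$. The maximum is at $x=\sqrt3/2$, where the value is $c_*a^2$. ∎

Define
$$S=\{1\le j\le a^4:\lfloor\nu(j)\rfloor>\lfloor\nu(j-1)\rfloor\}.$$
This set contains all integers in $[1,m]$, and its counting function is $\nu+O(1)$. Put $p_j=-k_j$ if $j\le0$ or $j\in S$, and $p_j=k_j$ otherwise.

**Lemma 3.2.** *There is an entire function $G$ with zeros $p_j$ and $G(\xi)G(-\xi)=\sigma(\xi)$ such that*
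$$\log|G(\xi)|=\Omega(\xi)+O(\log a)\tag{3.3}$$
*at regular points. The upper bound in (3.3) holds everywhere. Also $|G(-k_j)|\le1+o(1)$ uniformly for $j\ge m$.*

*Proof.* On the line $\partial\mathcal H$, the function $\sigma(\xi)(\xi^2+i)/(\xi^2-\vartheta)$ is smooth, even, and zero-free, and it is $1+O(|\xi|^{-2})$. Being even, it has a logarithm vanishing at both ends. The Cauchy integral of this logarithm factors it as $H(\xi)H(-\xi)$. Here $H$ is analytic inside $\mathcal H$ and continuous on $\mathcal H$, with $|H|\asymp1$ and $H\to1$ at infinity, uniformly in $z\in\mathcal A$.

Set $G_0=H(\xi)(\xi+k_0)/(\xi-e^{-i\pi/4})$ on $\mathcal H$, and $G_0=\sigma(\xi)/G_0(-\xi)$ on $-\mathcal H$. The definitions agree on the line, so $G_0$ is entire. Its zeros are $-k_j$ for $j\le0$ and $k_j$ for $j\ge1$. By (2.1), $\log|G_0|=\Omega_0+O(\log a)$ at regular points. We take
$$G(\xi)=G_0(\xi)\prod_{j\in S}\frac{k_j+\xi}{k_j-\xi}.$$
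The last assertion of the lemma follows from $|k_i-k_j|\le|k_i+k_j|$.

To estimate the product at a regular point, we may assume $\operatorname{Re}\xi\ge0$. Write $t_j=\sqrt{2\pi j}$, so that $k_j=t_j+O(1/t_j)$. For a large fixed $C$, there are $O(1)$ indices with $|t_j-\xi|\le C/t_j$, and each contributes $O(\log a)$ to the logarithm. For the others, replacing $k_j$ by $t_j$ costs $O(1/(t_j|t_j-\xi|))$. These errors sum to $O(\log a)$.

The function $k\mapsto\log|(k+\xi)/(k-\xi)|$ is nonnegative and unimodal on $(0,\infty)$. Truncating it at height $10\log a$ does not affect the remaining terms and changes the integral $U(\xi)$ by $O(1)$. The truncated function has variation $O(\log a)$. Since $S$ has counting function $\nu+O(1)$, integration by parts proves (3.3).

Finally, the circles of radius $2/(a(1+|k_j|))$ about $\pm k_j$ consist of regular points and enclose all the others. Inside each, $\Omega$ varies by $O(1)$. The maximum principle extends the upper bound to all $\xi$. ∎

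We shall use this last argument again whenever we pass from regular points to all points.

### 3.2. An uncertainty principle for chirps

Locally, the phase in (2.3) is quadratic in the index of the node. The next lemma shows that a nonresonant quadratic phase cannot link two functions whose bandwidths add up to less than one. It combines van der Corput differencing with sampling on sets $\{n:n\alpha\in J\}$, which are familiar from the work of Matei and Meyer [11]. Write $e(x)=e^{2\pi ix}$ and $W=X^{10}$.

**Lemma 3.3.** *Let $\alpha,\beta$ be real, with $\|h\alpha\|\ge X^{-7}$ for the integers $1\le h\le X^3$. Let $s_1,s_2\ge0$ and $s_1+s_2\le1-X^{-2}$. Suppose that $A$ and $B$ are analytic on $|x|\le2W^2$ and satisfy there*
$$|A(x)|\le e^{\pi s_1|\operatorname{Im}x|},\qquad|B(x)|\le e^{\pi s_2|\operatorname{Im}x|},\qquad B(j)=e(\beta j+\tfrac12\alpha j^2)A(j)\quad(j\in\mathbb Z).$$
*If $X$ is sufficiently large, then $|A(0)|\le e^{-X^7}$.*

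*Proof.* Let $\epsilon=X^{-2}$. For real $\omega$ and $|x|\le W$, put
$$H_\omega(x)=\sum_{|j|\le W^2}A(j+x)\,e(\beta j+\tfrac12\alpha j^2+\omega j)\,e^{-\pi j^2/W^2}.$$
Then $|H_\omega(x)|\le2We^{\pi s_1|\operatorname{Im}x|}$. At an integer $n$,
$$|H_\omega(n)|=\Big|\sum_{|j|\le W^2}B(j+n)\,e(\omega'j)\,e^{-\pi j^2/W^2}\Big|,$$
where $\omega'$ is the fractional part of $\omega-n\alpha$.

Let $\mathcal Z$ be the set of integers $0<|n|\le W$ with $\|\omega'\|\ge s_2/2+\epsilon/4$. For $n\in\mathcal Z$, write the last sum as
$$\oint\frac{B(x+n)\,e(\omega'x)\,e^{-\pi x^2/W^2}}{e(x)-1}\,dx$$
around the rectangle $x=v+iw$, $|v|\le W^2+\frac12$, $|w|\le\epsilon W^2/4$. On its boundary the integrand is at most $C\exp(-\pi\epsilon|w|/2+\pi(w^2-v^2)/W^2)$. Hence $|H_\omega(n)|\le e^{-cX^{16}}$. By Lagrange's formula, the polynomial $P$ interpolating $H_\omega$ on $\mathcal Z$ satisfies
$$|P(x)|\le(2W)^{2W}e^{-cX^{16}}\le e^{-X^{15}},\qquad|x|\le W.$$

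The condition defining $\mathcal Z$ puts $n\alpha$ in an arc of length at least $s_1+\epsilon/2$. By Lemma 2.1(2), $H_\omega-P$ has at least $2t(s_1+\epsilon/4)-CX^7\log X$ zeros in $|x|\le t$, for $1\le t\le W$. Jensen's formula gives
$$\log|H_\omega(0)-P(0)|\le\log(3W)+2s_1W-2(W-1)(s_1+\epsilon/4)+CX^7\log^2X\le-X^8/4.$$
Since $A(0)=\int_0^1H_\omega(0)\,d\omega$, the lemma follows. ∎

### 3.3. The envelope

Let $\zeta=e^{i\pi/4}a/4$, and let $\Gamma$ be the union of the circles $|\xi\mp\zeta|=a/8$. For a mode $u$ define
$$\rho=V/G,\qquad\tau=\tau(u)=\max_\Gamma|\rho|>0.$$
The function $\rho$ has at most simple poles at the $p_j$. Since $G'(p_j)G(-p_j)=\sigma'(p_j)=-2ip_j$, equation (2.3) gives
$$|\operatorname{Res}_{p_j}\rho|=\frac{|V(p_j)G(-p_j)|}{2|k_j|}=\frac{w_j\,|\rho(-p_j)|}{2|k_j|},\qquad w_j=|e^{-2i\ell p_j}G(-p_j)^2|.\tag{3.4}$$
Let $\kappa_j=\operatorname{Re}k_j$. Then $|e^{-2i\ell k_j}|=e^{a^3/\kappa_j}$. We always have $U(k_j)\le U(\kappa_j)$, and the two differ by $O(1)$ for $j\ge m$. Lemmas 3.1 and 3.2 therefore yield
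$$w_j\le a^Ce^{-(a^2-\kappa_j^2)^{3/2}/\kappa_j}\quad(j<m-m/X),\qquad w_j\le a^C\quad(j>m+m/X).\tag{3.5}$$

**Theorem 3.4** (envelope). *For every $z\in\mathcal A$ and every mode at $z$,*
$$\log|V(\xi)|\le\log\tau+\Omega(\xi)+O(\mathcal E/\log a),\qquad|\xi|\le a^{20}.$$

*Proof.* We remove a small set of poles by a rational multiplier. We then bound all remaining residues in terms of the values on $\Gamma$.

*Step 1: the multiplier.* Let $\varphi(t)=-(\ell/\pi)\sqrt{\theta+2\pi t}$. Let $E$ consist of the integers $j$ satisfying at least one of the following:

- $|j-m|\le m/X$;
- $j\in S$ and $j>Xm$;
- $m\le j\le2Xm$ and $X^2$ divides $j$;
- $m\le j\le Xm$ and $\|h\varphi''(j)\|<X^{-7}$ for some integer $1\le h\le X^3$.

Each of the first three sets has $O(m/X)$ elements. On $[m,Xm]$, the function $\varphi''$ is bounded and monotone, with $|\varphi'''|\ge cX^{-5/2}/m$. For a given $h$, the fourth condition thus holds on $O(h)$ intervals of length $O(mX^{-9/2}/h)$. Summing over $h$ gives $|E|=O(m/X)$.

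Let $n=\lceil\log^2a\rceil$ and $b_l=k_{\lceil4^lXm\rceil}$ for $1\le l\le3\log_2a$. Then $b_l\sim2^la\sqrt X$. Define
$$Z(\xi)=\prod_l(\xi-b_l)^n,\qquad M(\xi)=\frac{Z(\xi)\prod_{j\in E}(\xi^2-k_j^2)}{(\xi^2-\zeta^2)^d},$$
where $d=O(m/X)$ is the least integer for which $M=O(|\xi|^{-2})$ at infinity. Note that $M/Z$ is even.

By Lemmas 2.2 and 3.2, $\rho$ is bounded on the regular points, with a bound depending on $F$ and $u$. So the residues $y_j$ of $\tilde\rho=M\rho$ at $p_j$ decay like $|k_j|^{-3}$, and Cauchy's theorem on large regular circles gives
$$\tilde\rho(\xi)=\Pi(\xi)+\sum_{j\notin E}\frac{y_j}{\xi-p_j}.\tag{3.6}$$
Here $\Pi$ is the sum of the principal parts at $\pm\zeta$. Put $Y=\max_\Gamma|\tilde\rho|$. Outside the disks $|\xi\mp\zeta|<a/7$, which contain no nodes, we have $|\Pi(\xi)|\le CYa/(a+|\xi|)$. By (3.4),
$$|y_j|=\frac{\tilde w_j\,|\tilde\rho(-p_j)|}{2|k_j|},\qquad\tilde w_j=w_j\left|\frac{Z(p_j)}{Z(-p_j)}\right|,\qquad j\notin E.\tag{3.7}$$
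Define the finite quantities
$$\mu=Y+\sum_{j\le Xm}|y_j|,\qquad\mu'=\sup_{j>Xm}|k_j|^{3/2}|y_j|.$$
We shall show that $\mu'\le a^C\mu$ and $\mu\le2Y$.

*Step 2: indices $j>Xm$, $j\notin E$.* Here $p_j=k_j$, and each factor of $Z(k_j)/Z(-k_j)$ has modulus at most $1$. If $|k_j|\le a^4$, some $l$ has $|k_j-b_l|\le\frac12|k_j+b_l|$, so $\tilde w_j\le a^C2^{-n}$. If $|k_j|>a^4$, the last assertion of Lemma 3.2 gives $\tilde w_j\le1+o(1)$. In both cases $\tilde w_j\le\frac32$. Also,
$$\sum_{i>Xm}\frac{|k_i|^{-3/2}}{|k_i+k_j|}\le\frac{1+o(1)}\pi\int_0^\infty\frac{k^{-1/2}\,dk}{k+|k_j|}=(1+o(1))|k_j|^{-1/2}.$$
The poles $p_i$ with $i\le Xm$ are at distance at least $a^{-C}|k_j|$ from $-k_j$. Equations (3.6) and (3.7) now give $\mu'\le(\frac34+o(1))\mu'+a^C\mu$. Hence $\mu'\le a^C\mu$.

It follows from (3.6) that
$$|\tilde\rho(\xi)|\le a^C\mu\tag{3.8}$$
at regular points with $|\xi|\le2a^{20}$ outside the two disks. The same bound holds at $\xi=k_j$ for $j<m-m/X$, since such a point is at distance at least $a^{-C}(1+|p_i|)$ from each $p_i$.

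*Step 3: indices $j<m-m/X$.* Here $p_j=-k_j$. For each $l$, either $|k_j|<|b_l|/2$ or $k_j$ is close to the imaginary axis. As the $b_l$ grow geometrically, $|Z(-k_j)/Z(k_j)|\le e^{Cn}$. Moreover, $a^2-\kappa_j^2\ge a^2/(2X)$, and $\kappa_j\le C|j|^{-1/2}$ for $j<0$. By (3.5), (3.7), and (3.8),
$$\sum_{j<m-m/X}|y_j|\le\mu\exp(-ca^2X^{-3/2}).$$

*Step 4: indices $m+m/X<j\le Xm$, $j\notin E$.* Fix such a $j$. Let $s=\nu'(j)$ and $k=k(x)=\sqrt{\vartheta+2\pi(j+x)}$ for $|x|\le3W^2$. On this disk $\nu''(j+x)=O(\sqrt X/m)$. So (3.2) and its reflection give
$$U(k)=\operatorname{Re}\frac{a^3}{2k}-\pi s|\operatorname{Im}x|+O(1).$$
Also $\Omega_0(k)=\pi|\operatorname{Im}x|-\pi\operatorname{Im}x+O(1)$ and $\Omega_0(-k)=0$. By (3.8), Lemma 3.2, and the maximum principle, $|MV|\le a^C\mu e^\Omega$ at $\pm k(x)$. Thus the analytic functions
$$A_0(x)=(MV)(-k)\,e^{a^3/(2k)},\qquad B_0(x)=(MV)(k)\,e^{-a^3/(2k)-i\pi x}$$
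satisfy
$$|A_0|\le a^C\mu\,e^{\pi s|\operatorname{Im}x|},\qquad|B_0|\le a^C\mu\,e^{\pi(1-s)|\operatorname{Im}x|}.$$

At integers $x$, equation (2.3) reads
$$B_0=\mp\frac{Z(k)}{Z(-k)}\,e^{-2i\ell k-a^3/k-i\pi x}A_0.$$
Since $a^3=\ell\gamma$, we have on the whole disk
$$-2i\ell k-a^3/k=-2i\ell\sqrt{k^2-i\gamma}+O(1)=2\pi i\varphi(j+x)+O(1).$$
The remainder in the quadratic Taylor expansion of $\varphi$ is $O(W^6/m)=O(1)$, and $\log|Z(k)/Z(-k)|=O(n)$. So at the integers
$$B_0=e(\beta x+\tfrac12\alpha x^2)\,\chi A_0,$$
where $\alpha=\varphi''(j)$, $\beta$ is real, and $\chi$ is analytic with $\log|\chi|=O(n)$.

Both $A_0$ and $B_0$ contain the same factor $\prod_{i\in E}(k^2-k_i^2)$. On our disk this factor is divisible by $\sin(\pi(j+x)/X^2)$. Dividing $\chi A_0$ and $B_0$ by the sine therefore preserves their relation at *every* integer. At distance at least $1$ from its zeros, the sine has modulus at least $cX^{-2}e^{\pi|\operatorname{Im}x|/X^2}$. Near the zeros we use the maximum principle.

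After a further division by $\mu e^{Cn}$, the two quotients satisfy the hypotheses of Lemma 3.3 with
$$s_1=(s-X^{-2})_+,\qquad s_2=(1-s-X^{-2})_+.$$
The condition on $\alpha$ holds because $j\notin E$. Hence $|A_0(0)|+|B_0(0)|\le\mu e^{Cn-X^7}$. The first formula in (3.4) and Lemma 3.2 then give $|y_j|\le\mu e^{Cn-X^7}$, for either choice of $p_j$.

*Step 5: conclusion.* Steps 3 and 4 give $\mu\le Y+\mu/2$. At the regular points covered by (3.8), and on $\Gamma$, we have $\log|M|=O(d\log a)$. Hence $|\rho|\le\tau e^{Cd\log a}$ at those points, and also in the two disks by the maximum principle. Multiply by $G$ and apply the maximum principle near the nodes. Since $d\log a=O(\mathcal E/\log a)$, the theorem follows. ∎

The envelope is attained at its peak and near the origin.

**Corollary 3.5.** *For every $z\in\mathcal A$ and every mode $u$ at $z$,*
$$\log N(u)=\log\tau+\tfrac12c_*a^2+O(\mathcal E).\tag{3.9}$$
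*For every disk $\Delta\subset\{|\xi|\le1/a\}$ of radius at least $1/\ell$,*
$$\log\max_\Delta|V|=\log\tau+O(\mathcal E).\tag{3.10}$$

*Proof.* The upper bounds follow from Theorem 3.4, Lemma 3.1, and (2.4).

Let $\rho_0$ be $\rho$ minus its principal parts in $|\xi|\le a/2$. By (2.3), (3.4), Lemma 3.2, and Theorem 3.4, each residue there is at most
$$\tau\exp\big(2U(\kappa_j)-a^3/\kappa_j+C\mathcal E\big)\le\tau e^{-ca^2}.$$
So $|\rho-\rho_0|\le\tau e^{-ca^2}$ at regular points. The function $\rho_0$ is analytic in
$$O=\{|\xi|<0.45a\}\cup\{|\xi-a/2|<0.48a\},$$
which is a dilate of a fixed domain and contains $\Gamma$ and $k_*$. We have $|\rho_0|\le\tau e^{C\mathcal E/\log a}$ in $O$, and $\max_\Gamma|\rho_0|\ge\tau/2$.

Let $J$ be a horizontal segment of length $1/\ell$, either contained in $\Delta$ or centered at $k_*$. Lemma 2.1(4) gives $\max_J|\rho_0|\ge\tau e^{-C\mathcal E}$. All points of $J$ are regular, so the same bound holds for $\rho$. The lower bounds now follow from (3.3), Lemma 3.1, and (2.4). ∎

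## 4. Growth of the resolvent

It remains to find the product $\tau(u_+)\tau(u_-)$. The Wronskian bounds it from below, and the transport equation bounds it from above.

**Theorem 4.1** (resolvent growth). *Fix $\mathcal A=\{r_0\le|z|\le r_1\}$ with $0<r_0<r_1<1$, and $L\ge1$. There is a constant $C$ such that, for all sufficiently large $F$ and all $z\in\mathcal A$,*
$$\log\|R(z)\|\ge c_0F^{1/3}\Big(\log\frac1{|z|}\Big)^{2/3}-CF^{\frac13-\frac1{200}}.$$
*If in addition $\operatorname{dist}(z,\Lambda)\ge F^{-L}$, then*
$$\log\|R(z)\|\le c_0F^{1/3}\Big(\log\frac1{|z|}\Big)^{2/3}+CF^{\frac13-\frac1{200}}.$$

*Proof.* We use the preceding results on a slightly larger annulus, and we may assume $z\notin\Lambda$. Let $\|\cdot\|_0$ be the maximum norm on $|\xi|\le1/\ell$, and put $n(\vartheta)=\|\Psi_+\|_0\|\Psi_-\|_0$. Lemma 2.3 and Corollary 3.5 give
$$\log\|R(z)\|=c_*a^2+\log n(\vartheta)+O(\mathcal E).\tag{4.1}$$
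By (2.7) at $\xi=0$, we have $n(\vartheta)\ge|\sigma(0)|\ge e^\gamma-1$. This proves the lower bound.

Now let $z=e^{i\vartheta_0}$ be at distance at least $F^{-L}$ from $\Lambda$. It suffices to show that $\log n(\vartheta_0)\le C\mathcal E\log^2F$.

*Step 1: choosing a nearby point.* Since $\|\mathcal F\|_{HS}^2=4F/\pi$, Lemma 2.1(1) gives $\|R\|\le\exp(F^C)$ for $|\vartheta-\vartheta_0|\le F^{-L}/4$. By Corollary 3.5, $\|\Psi_\pm\|_0\le\exp(F^C)$ there as well.

Let $r$ be a sufficiently small fixed power of $1/F$, in the sense that $r=F^{-C'}$ with $C'$ large. Starting at $\vartheta_0$, move repeatedly to a point within distance $r$ where $n$ is more than twice as large. There can be only $O(F^C)$ moves. So we stop at a point $\vartheta_1$, well inside the disk, with
$$n(\vartheta_1)\ge n(\vartheta_0),\qquad n(\vartheta)\le2n(\vartheta_1)\quad\text{for }|\vartheta-\vartheta_1|\le r.$$

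Let $n_\pm=\|\Psi_\pm(\cdot,\vartheta_1)\|_0$ be attained at $\xi_\pm$, and put $\psi_\pm(\vartheta)=\Psi_\pm(\xi_\pm,\vartheta)$. By Schwarz's lemma, $|\psi_+\psi_-|\ge n_+n_-/2$ for $|\vartheta-\vartheta_1|\le r/6$. There the functions $\log|\psi_\pm|$ are harmonic and $O(F^C)$. After shrinking $r$ by a further power of $F$, we therefore have
$$|\psi_\pm|\ge n_\pm/2,\quad\text{and hence}\quad\|\Psi_+\|_0\le4n_+,\qquad|\vartheta-\vartheta_1|\le r.$$
By (3.10), $|\Psi_+|\le n_+e^{C\mathcal E}$ for these $\vartheta$ and $|\xi|\le2/\ell$. Evaluating (2.8) at $\xi_-$ and using Cauchy's estimates gives
$$|b(\vartheta)|\le e^{C\mathcal E}n_+/n_-,\qquad|\vartheta-\vartheta_1|\le r/2.$$

*Step 2: a large value of $n$ makes $\Psi_+^2$ nearly even.* Let $s_0=\min(\sqrt r/2,1/\ell)$ and fix $|\xi|\le s_0/4$. The characteristic of (2.8) through $(\xi,\vartheta_1)$ also passes through $(-\xi,\vartheta_1)$. Along it, put
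$$g(s)=\Psi_+(s,\vartheta_1+s^2-\xi^2)/n_+,\qquad g_\pm(s)=g(s)\pm g(-s),\qquad|s|\le s_0.$$
Then $|g|\le4$, and $g'=b\Psi_-/n_+$ by (2.8). By (2.7),
$$|g_-'g_+-g_+'g_-|=\frac{4|b\sigma|}{n_+^2}\le\epsilon,\qquad\text{where }\epsilon=\frac{e^{C\mathcal E}}{n(\vartheta_1)}.$$
Define the entire function
$$Q(\xi)=\frac{\Psi_+(\xi,\vartheta_1)^2-\Psi_+(-\xi,\vartheta_1)^2}{n_+^2}.$$
At our fixed $\xi$ it equals $g_+(\xi)g_-(\xi)$. Suppose this value is nonzero. By Lemma 2.1(3), $|g_+g_-|\ge(|Q(\xi)|/32)^C$ on some circle about $0$ of radius at most $s_0/2$.

The quotient $g_-/g_+$ is odd. The integral of its logarithmic derivative over half of that circle is thus an odd multiple of $\pi i$. It follows that $1\le\epsilon(32/|Q(\xi)|)^C$. We have proved
$$|Q(\xi)|\le32\,\epsilon^{c},\qquad|\xi|\le s_0/4.\tag{4.2}$$

*Step 3: $\Psi_+^2$ is far from even.* Let $y=\mathcal E\log F/\ell$, so that $2/\ell\le y\le1/(4a)$. By (3.10), at $\vartheta_1$ we have $|V_+|\le n_+e^{C\mathcal E}$ on $|\xi|\le4y$. Hence $\log|Q|\le C\mathcal E\log F$ on that disk.

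Also by (3.10), $|V_+(\xi)|\ge n_+e^{-C\mathcal E}$ at some point with $|\xi+iy|\le y/2$. Since $\Psi_+=e^{i\ell\xi}V_+$, at that point
$$|\Psi_+(\xi)|\ge n_+e^{\ell y/2-C\mathcal E},\qquad|\Psi_+(-\xi)|\le n_+e^{-\ell y/2+C\mathcal E}.$$
So $\max_{|\xi|\le2y}|Q|\ge1$. Apply the three-circles theorem with radii $s_0/4$, $2y$, and $4y$. The weight of the innermost circle is at least $c/\log F$. With (4.2), this gives $\log(1/\epsilon)\le C\mathcal E\log^2F$. Therefore
$$\log n(\vartheta_0)\le\log n(\vartheta_1)\le C\mathcal E\log^2F=O\big(F^{\frac13-\frac1{200}}\big),$$
and (4.1) completes the proof. ∎

## 5. Applications

### 5.1. Pseudospectra

For fixed $\varepsilon$, Theorem 4.1 shows that all of $\mathcal A$ lies in $\Lambda_\varepsilon$ when $F$ is large. A nontrivial limit appears when $\log(1/\varepsilon)$ is proportional to $F^{1/3}$.

**Corollary 5.1.** *Fix $\mathcal A$, $L\ge1$, and $s>0$. Let*
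$$\varepsilon=\exp(-sF^{1/3}),\qquad r(s)=\exp\big(-(s/c_0)^{3/2}\big).$$
*There is $C=C(\mathcal A,L,s)$ such that the following hold for large $F$ and $z\in\mathcal A$.*

1. *If $|z|\le r(s)-CF^{-1/200}$, then $z\in\Lambda_\varepsilon$.*
2. *If $|z|\ge r(s)+CF^{-1/200}$ and $z\in\Lambda_\varepsilon$, then $z$ is within $F^{-L}$ of an eigenvalue.*

*In particular, the part of $\mathcal A$ where $\Lambda_\varepsilon$ differs from the disk $|z|\le r(s)$ has area $O(F^{-1/200})$.*

*Proof.* Both assertions follow by comparing $sF^{1/3}$ with the bounds of Theorem 4.1. Since $\sum|\lambda|^2\le\|\mathcal F\|_{HS}^2$, only $O(F)$ eigenvalues have modulus at least $r_0/2$. Their $F^{-L}$-neighborhoods have total area $O(1/F)$. ∎

### 5.2. Eigenvalue condition numbers

The kernel of $\mathcal F$ is complex symmetric. The spectral projection of a simple eigenvalue with eigenfunction $\phi$ therefore has norm
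$$\operatorname{cond}(\phi)=\frac{\int_I|\phi|^2}{\left|\int_I\phi^2\right|}.$$
Its square is the Petermann excess-noise factor of laser physics [13]. We set $\operatorname{cond}(\phi)=\infty$ if the denominator vanishes. The eigenfunction of a simple eigenvalue is necessarily even or odd.

**Theorem 5.2** (condition numbers). *Let $z\in\mathcal A$ be an eigenvalue with an even or odd eigenfunction $\phi$. For large $F$,*
$$\log\operatorname{cond}(\phi)\ge c_0F^{1/3}\Big(\log\frac1{|z|}\Big)^{2/3}-CF^{\frac13-\frac1{200}}.$$
*If $z$ is algebraically simple and at distance at least $F^{-L}$ from the rest of $\Lambda$, the reverse inequality holds with $+C$ in place of $-C$.*

*Proof.* Regard $\phi$ as a mode with $\eta=0$. Let $f_1(x)=\int_0^xf$. This function is odd and tends to $\frac12$ in the direction $e^{-i\pi/4}$. Put
$$H_0=z^{-1}f_1*\phi,\qquad H_1=z^{-1}f_1*(x\phi)+2ih.$$
Then $H_0'=h$, and the relation $f'=-ixf/2$ gives $H_1'=xh$. Because $f_1$ is odd, the convolution terms cancel in $\int_I(\phi H_1+x\phi H_0)$. The product $H_0H_1$ is odd as well. Hence
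$$2i\int_I\phi^2=\int_I(H_0H_1)'=2H_0(\ell)H_1(\ell).$$
Integrating $H_0'$ and $H_1'$ from $\ell$ to $\infty$ gives
$$H_0(\ell)=\Psi(0)+\frac{\hat\phi(0)}{2z},\qquad iH_1(\ell)=\Psi'(0)+\frac{\hat\phi'(0)}{2z}.$$
By (2.2), (3.10), and Cauchy's estimate, both are at most $\tau e^{C\mathcal E}$ in modulus. On the other hand, $\|\phi\|^2\ge\tau^2e^{c_*a^2-C\mathcal E}$ by (3.9). This proves the lower bound.

For the upper bound, integrate the resolvent around the circle of radius $F^{-L}/2$ about $z$, and apply Theorem 4.1 with $L+1$ on a slightly larger annulus. ∎

## 6. Conclusion

We have found the exponent and the exact constant in the growth of the resolvent of the Huygens–Fresnel operator on compact annuli of the punctured unit disk. The lower bound holds everywhere in the annulus, and the upper bound holds outside polynomially small neighborhoods of the eigenvalues. No sufficiently large Fresnel number is excluded.

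For computation, Theorem 5.2 says that to first order, a simple eigenvalue $z$ in the annulus loses at least $(c_0-o(1))F^{1/3}(\log1/|z|)^{2/3}/\log10$ digits under a worst-case perturbation of the operator.

We have not treated the regimes in which $|z|$ tends to $0$ or $1$ with $F$. The error exponent $1/200$ has not been optimized, and the asymptotic bounds give no numerical error estimate at the moderate Fresnel numbers used in [10, 14].
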